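# The Training Exponent of General Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to fit a sample with a two-layer network that has $n$ inputs, $k$ hidden linear threshold units and a prescribed Boolean output unit $\phi$. Kuhlmann proved this problem NP-complete whenever $\phi$ depends on at least two inputs and $k\le (n-3)/2$.

Assuming the Exponential Time Hypothesis (ETH), we determine the exponent of the best running time up to a logarithmic factor, for every output unit in that range. Join two inputs of $\phi$ if they share a monomial of its multilinear polynomial, and let $w$ be the treewidth of this graph. The exponent is at most $n(w+1)+O(1)$ and at least $\Omega(nw/\log(w+1))$.

We also remove the restriction on $k$. Under ETH, for all $n$ and $k$, every set of output units containing a function with $r\ge2$ relevant inputs has exponent $\Omega(n\min\{n,\log r\})$. This is the best general bound possible when $r\le 2^n$. For every threshold output unit with $k\ge2$ relevant inputs, the exponent is $\Theta(nk)$ in every dimension $n\ge9$.

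## 1 Introduction

A two-layer threshold network applies a Boolean function to the answers of $k$ halfspace tests in $\mathbb R^n$. It can be fitted to $m$ examples by trying all $O(m^n)$ possible behaviours of each hidden unit, which takes about $m^{nk}$ steps (see Megiddo [18] and Khalife and Basu [14]). We ask how much of this search is necessary, and how the answer depends on the output unit.

Earlier work falls into three groups. The first concerns NP-hardness of exact fitting. Megiddo [18] and Blum and Rivest [4] prove it for two hidden units. Kuhlmann [16] proves it for every output unit with at least two relevant inputs, and for every set of output units containing a function that depends on all inputs. Both of his theorems require $k\le(n-3)/2$.

The second group allows errors or larger hypotheses. Khot and Saket [15] show that, unless NP = RP, an intersection of two halfspaces cannot be weakly learned by any function of a constant number of halfspaces. For unrestricted hypotheses, Tiegel [20] gives lattice-based lower bounds, and Alman, Patel and Servedio [1] give subexponential algorithms. These results concern growing dimension and do not determine the cost of fitting a given architecture.

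The third group is closest to this paper. Giannopoulos, Knauer and Rote [12] show under ETH that separating two point sets by two hyperplanes takes time $m^{\Omega(n)}$. Froese and Hertrich [11] prove W[1]-hardness in $n$ for weighted sums of two threshold units, and NP-hardness in the plane when the number of units grows. Bonnet, Giannopoulos and Lampis [5] obtain the lower bound $m^{\Omega(k/\log k)}$ for separation by $k$ lines in the plane. Each of these results treats particular output units, and each running time bound has only one of $n$ and $k$ in its exponent.

We strengthen Kuhlmann's theorems in two ways. We prove a lower bound for every nontrivial set of output units, with no relation between $k$ and $n$. We also give nearly matching upper and lower bounds for each individual output unit, in a range that contains his. The output unit matters a great deal: the exponent is $\Theta(nk)$ for some functions of $k$ inputs and $\Theta(n\log k)$ for others. These lower bounds assume ETH. The same reductions give NP-hardness outside Kuhlmann's range.

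Several ingredients come from earlier work. Occupying a hidden unit with many short, oppositely labelled pairs is the method of [16]. Testing two variables through one linear form is done in [12]. The use of flows to exploit treewidth is due to Marx [17]; see also Alon and Marx [2] and Curticapean, Döring, Neuen and Wang [8]. Polynomials in the signs of a hyperplane arrangement were studied by Varchenko and Gelfand [22]. We add two main ideas. An occupied unit can still store $\Omega(n)$ variables in its small perturbations and compare them with those of its neighbours. When it is impossible to occupy all units, an extremal choice of network makes the remaining ones useless.

Section 2 contains definitions and Section 3 states the results. Section 4 develops the general reduction. Section 5 applies it to prove the lower bounds, and Section 6 gives the algorithm.

## 2 Definitions and preliminary results

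Let $[k]=\{1,\dots,k\}$. Logarithms have base 2. Put $\operatorname{sgn}x=1$ for $x\ge0$ and $\operatorname{sgn}x=-1$ otherwise. Let $\mathcal B_k$ be the set of functions $\{\pm1\}^k\to\{\pm1\}$. A *network* with output unit $\phi\in\mathcal B_k$ is given by affine functions $h_1,\dots,h_k$ on $\mathbb R^n$ and computes
$$F(z)=\phi(\operatorname{sgn}h_1(z),\dots,\operatorname{sgn}h_k(z)).$$
It is *rational* if the $h_i$ have rational coefficients. An affine function *separates* two points if its signs at them differ.

A *sample* $S$ is a sequence of $m$ examples from $\mathbb Q^n\times\{\pm1\}$. Its length in bits is $\|S\|$. For nonempty $\Phi\subseteq\mathcal B_k$, the problem $\mathrm{Cons}(\Phi,n)$ asks whether some network with output unit in $\Phi$ classifies all of $S$ correctly. The problem $\mathrm{Max}(\Phi,n)$ asks for such a network that classifies as many examples as possible.

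The *training exponent* is
$$\operatorname{ex}(\Phi,n)=\inf\{\alpha:\ \mathrm{Cons}(\Phi,n)\text{ is decidable in deterministic time }O(\|S\|^\alpha)\}.$$
The algorithm and the hidden constant may depend on $\Phi$ and $n$. Our lower bounds therefore also apply to running times with an arbitrary factor $f(n,k)$. We always have $\operatorname{ex}(\Phi,n)\ge1$, since in a consistent sample of identical examples every label must be read.

ETH states that 3-SAT on $N$ variables cannot be solved in time $O(2^{\epsilon N})$, for some $\epsilon>0$. We use the following consequence.

**Theorem 2.1** ([13]; see [8, Theorem 3.1]). *Under ETH there is $\epsilon>0$ such that 3-colourability of $N$-vertex graphs of maximum degree 4 cannot be decided in time $O(2^{\epsilon N})$.*

Let $t\ge2$ and $\kappa\ge1$. A graph is *$(t,\kappa)$-routable* if it has $t$ vertices, called *terminals*, and a random $s$–$s'$ path $\Pi_{ss'}$ for each ordered pair of distinct terminals, such that
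$$\sum_{s\ne s'}\Pr[v\in\Pi_{ss'}]\le\kappa t\qquad\text{for every vertex }v.$$
Equivalently, the terminals support a concurrent flow of value $1/(\kappa t)$ with unit vertex capacities. A graph containing a clique on $t$ vertices is $(t,2)$-routable. The next result rests on the flow–cut theorem of [10].

**Theorem 2.2** (Marx [17, Section 3.1]; see [8, Section 6]). *There is an absolute constant $C_0$ such that every graph of treewidth $w\ge1$ is $(t,C_0\log(w+1))$-routable for some $t$ with $w/C_0\le t\le w+1$.*

Each $\phi\in\mathcal B_k$ is a unique multilinear polynomial $\sum_I\hat\phi(I)\prod_{i\in I}b_i$. The *monomials* of a multilinear polynomial are the sets $I$ with nonzero coefficient. The vertices of the *interaction graph* $G(\phi)$ are the inputs on which $\phi$ depends. Two are adjacent if they share a monomial. We write $\operatorname{tw}\phi$ for its treewidth. Monomials are cliques, so for nonconstant $\phi$,
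$$\deg\phi\le\operatorname{tw}\phi+1\le k.$$
Nisan and Szegedy [19] show that a Boolean function of degree $d$ depends on at most $d2^{d-1}\le4^d$ inputs. In particular, two relevant inputs force $d\ge2$.

A network is *generic* if any $\min\{k,n\}$ of its affine functions have independent gradients and no $n+1$ have a common zero. A network consistent with a sample can always be taken generic and rational, with no $h_i$ vanishing at an example. To achieve this, increase the constant terms slightly and then perturb.

Suppose that exactly the $h_i$ with $i\in I$ vanish at a point $p$, and that their gradients are independent. Fixing $b_l=\operatorname{sgn}h_l(p)$ for $l\notin I$ turns $\phi$ into the *local function* at $p$. If this function has degree $|I|$, we call $p$ an *$I$-corner*.

The local function at an $\{i,j\}$-corner is AND or XOR up to negations. Hence it has a *critical vector* $(b_i,b_j)$, at which flipping either single coordinate changes the output. We call the corner *conjunctive* if flipping both coordinates also changes the output.

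**Lemma 2.3** *For a generic rational network $F$ on $\mathbb R^n$ there is a unique multilinear polynomial $P_F$ of degree at most $n$ such that $F=P_F(\operatorname{sgn}h_1,\dots,\operatorname{sgn}h_k)$ wherever no $h_i$ vanishes. The network has an $I$-corner if and only if $I$ is contained in a monomial of $P_F$. The corner can be chosen rational.*

**Proof** Let $P$ be any multilinear polynomial of degree at most $n$, and let $I\subseteq J$, where $J$ is an inclusion-maximal monomial of $P$. By genericity there is a rational point at which exactly the $h_j$ with $j\in J$ vanish. Substitute the signs of the other units into $P$. By maximality, the coefficient of $J$ is unchanged.

The coefficient of $\prod_{i\in I}b_i$ is now a nonzero multilinear polynomial in the variables of $J\setminus I$. Choose signs at which it is nonzero. A small rational move of the point realizes these signs and keeps $h_i=0$ for $i\in I$. At the new point, the restriction of $P$ to $I$ has $I$ as a monomial.

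With $I=\emptyset$, this shows that no nonzero $P$ vanishes on all cells of the arrangement. There are $\sum_{j\le n}\binom kj$ cells [6], which is also the dimension of the space of these polynomials. So $P_F$ exists and is unique.

Near a point where exactly the units of $I$ vanish, all sign patterns on $I$ occur. The local function there is therefore the restriction of $P_F$. Together with the first two paragraphs, this proves the claim about corners. •

In particular, $P_F=\phi$ if $\deg\phi\le n$. Otherwise $P_F$ may omit many inputs of $\phi$.

## 3 Main results

Below, $c>0$ and $C$ are absolute constants. The first theorem covers both consistency problems of [16], with no bound on $k$ and no assumption that a function depends on all inputs.

**Theorem 3.1** *Assume ETH. Let $n$ and $k$ be arbitrary, and let $\Phi\subseteq\mathcal B_k$ contain a function $\phi$ that depends on $r\ge2$ inputs. Then*
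$$\operatorname{ex}(\Phi,n)\ \ge\ c\,n\min\{n,\deg\phi\}\ \ge\ \tfrac c2\,n\min\{n,\log r\}.$$

The second theorem identifies the parameter that governs an individual output unit.

**Theorem 3.2** *Let $\phi\in\mathcal B_k$ depend on all $k\ge2$ inputs, and let $w=\operatorname{tw}\phi$.*

*(a) For every $n$, $\mathrm{Max}(\{\phi\},n)$ can be solved in time $O(m^{n(w+1)}\|S\|^C)$. Hence $\operatorname{ex}(\{\phi\},n)\le n(w+1)+C$.*

*(b) Assume ETH. If $n\ge2w+2$ and $\phi\in\Phi\subseteq\mathcal B_k$, then*
$$\operatorname{ex}(\Phi,n)\ \ge\ c\,\frac{nw}{\log(w+1)}.$$

For a single output unit, irrelevant inputs can be deleted. Since $w+1\le k$, the theorem thus covers every nontrivial output unit with $k\le n/2$. It also covers some with $k$ exponential in $n$.

For example, the address function uses $a$ inputs to select one of $2^a$ further inputs. Its degree is $a+1$. Each monomial contains only one of the $2^a$ selectable inputs, so its treewidth is $a$. For $1\le a\le n$, its exponent is $\Theta(n\log k)$ under ETH. Thus the bound $n\log r$ in Theorem 3.1 cannot be improved. In contrast, PARITY has exponent $\Theta(nk)$ for $2\le k\le n$.

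The logarithmic gap in Theorem 3.2 comes from Theorem 2.2, and we do not close it. Nor do we determine the exponent of every $\phi$ when $n<2w+2$. For threshold output units both limitations disappear once $n\ge9$.

**Theorem 3.3** *Assume ETH. If $n\ge9$ and $\Phi\subseteq\mathcal B_k$ contains a linear threshold function that depends on all $k\ge2$ inputs, then $c\,nk\le\operatorname{ex}(\Phi,n)\le nk+C$.*

The last theorem needs no hypothesis. In it, $n$ and $k$ are given in unary with the sample.

**Theorem 3.4** *Consider a sequence of sets $\Phi$, each containing a function $\phi$ that depends on all its inputs. The consistency problem is NP-hard in each of the following cases.*

*(a) The sequence is indexed by the dimension $n$. For large $n$ we have $2\le\deg\phi\le n/2$, and the nonzero coefficients of $\phi$ can be listed in time polynomial in $n$.*

*(b) The dimension is 9 and the sequence is indexed by $k$. Each $\phi$ is a threshold function whose integer weights are polynomially bounded and computable in time polynomial in $k$.*

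Some lower bound on the dimension is necessary in Theorems 3.3 and 3.4(b). In the plane, the problem for AND can be solved in polynomial time even when $k$ is part of the input [9].

## 4 General technique

We first translate systems of linear disjunctions into samples. We then translate colouring problems into such systems. Theorem 4.4 combines the two steps.

A *clause system* of dimension $\rho$ and bound $B\ge2$ on a graph $H$ has an unknown $x_i\in\mathbb R^\rho$ for each vertex $i$. Each clause has the form
$$\ell(x_i)>0\quad\text{or}\quad\ell'(x_j)>0,$$
where $ij$ is an edge and $\ell,\ell'$ are affine functions with integer coefficients in $[-B,B]$. A *solution* is a real assignment satisfying all clauses. It is *integral* if its coordinates are integers in $[-B,B]$. It is *exclusive* if exactly one alternative holds in each clause.

Write points of $\mathbb R^n$ as $(u,v)\in\mathbb R^d\times\mathbb R^{n-d}$, where $n-d\ge2\rho$. A *frame* for $(H,\rho)$ consists of

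- a rational network $F$ with output unit $\phi$ and affine functions $h_1,\dots,h_k$;
- a set $V$ with $V(H)\subseteq V\subseteq[k]$, and a rational $\{i\}$-corner $p_i$ for each $i\in V$;
- a rational $\{i,j\}$-corner $p_{ij}$ for each edge of $H$;
- a finite set $T$ of rational points, labelled by $F$, at which no $h_l$ vanishes.

For $i\in V(H)$ we require that $h_i$ depends only on $u$, and that $p_i$ and all $p_{ij}$ have $v=0$.

**Theorem 4.1** *From a frame and a clause system for $(H,\rho)$, one can compute in polynomial time a sample $S\supseteq T$ with the following properties.*

*(a) If the system has an exclusive integral solution, some network with output unit $\phi$ is consistent with $S$. If all $p_{ij}$ are conjunctive, any integral solution suffices.*

*(b) If at most $|V|$ affine functions together separate all oppositely labelled pairs of $S$, the system has a solution.*

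*For a fixed frame and $q\ge1$ clauses, $\|S\|=O(q\log B)$.*

**Proof** *Preparation.* For $i\in V(H)$ and $a\in[\rho]$, put
$$q_{i,a}(u,v)=\sum_{s=1}^{n-d}(i\rho+a)^{s-1}v_s .$$
Any $2\rho$ of these forms are independent, by the Vandermonde determinant. For $i\in V$, choose a rational vector $\nu_i$ along which $h_i$ has slope 1. For $i\in V(H)$, choose it with $v$-part zero.

Choose open cubes $U_i\ni p_i$ and $U_{ij}\ni p_{ij}$, and $\mu>0$, so that each $h_l$ not vanishing at a corner satisfies $|h_l|\ge\mu$ on its cube. For each edge, fix a critical vector $(b_i,b_j)$ at $p_{ij}$ and a rational point $o_{ij}\in U_{ij}$ with $b_ih_i(o_{ij})>0$ and $b_jh_j(o_{ij})>0$. Decrease $\mu$ so that all $|h_l|\ge\mu$ at these points and on $T$. Let $\|g\|$ be the maximum of $|g|$ on a fixed closed cube containing $T$ and all the small cubes.

For $i\in V$, choose a set $Z_i$ of $kn$ rational points in $U_i\cap\{h_i=0\}$, any $n$ of them affinely independent. A scaled moment curve provides such points. For $i\in V(H)$, the flat
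$$\Lambda_i=\{h_i=q_{i,1}=\dots=q_{i,\rho}=0\}$$
contains $p_i$. Choose a rational affine basis $Y_i\subset U_i$ of it.

There is $M\ge1$ such that the following hold for all affine $g$ and all $\delta>0$.

- **(M1)** If $g$ has slope 0 along $\nu_i$ and $|g|\le\delta$ at $n$ points of $Z_i$, then $\|g\|\le M\delta$.
- **(M2)** If $|g|\le\delta$ on $Y_i$, then some affine $g^*$ agrees with $g$ on $\Lambda_i$, has slope 0 along $\nu_i$, and satisfies $\|g^*\|\le M\delta$.

Indeed, an affine function depends linearly on its slope along $\nu_i$ and its values on an affine basis of $\{h_i=0\}$. For (M2), extend $Y_i$ to such a basis and prescribe the value 0 at the new points.

*The sample.* Choose $\tau,\eta,\theta,\tau'\in(0,1)$ in this order, so that

1. $M\tau\le\mu/3$, and $z\pm\tau\nu_i\in U_i$ for all points $z$ of $Z_i$ and $Y_i$;
2. $\eta B\sum_a\|q_{i,a}\|<\tau$ for all $i\in V(H)$;
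3. the clause points defined below lie in their cubes $U_{ij}$;
4. $\tau'\le\tau$ and $M\tau'<\theta\eta/2$.

The sample contains $T$, the points $o_{ij}$, the pairs $z\pm\tau\nu_i$ for $z\in Z_i$, and the pairs $y\pm\tau'\nu_i$ for $y\in Y_i$. All these points are labelled by $F$. The two points of a pair have opposite labels, because $p_i$ is a corner.

For each clause on an edge $ij$, write $\ell(x)=\ell_0+\sum_a\ell_ax_a$. Add a *clause point* $z$ with label $-F(o_{ij})$ such that
$$h_i(z)=-b_i\theta\eta(\ell_0-\tfrac12),\qquad q_{i,a}(z)=-b_i\theta\ell_a\quad(a\in[\rho]),$$
and such that the same equations hold for $j$ and $\ell'$. These $2\rho+2$ functions vanish at $p_{ij}$ and have independent gradients. A fixed right inverse of their linear part gives a solution at distance $O(\theta B)$ from $p_{ij}$, so condition 3 can be met. For every $x\in\mathbb R^\rho$,
$$b_i\Big(h_i+\eta\sum_ax_aq_{i,a}\Big)(z)=-\theta\eta\big(\ell(x)-\tfrac12\big),\tag{1}$$
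and likewise for $j$.

By Cramer's rule, the preparatory points and valid values of $\mu$ and $M$ have polynomial length and can be computed in polynomial time. They do not depend on the clauses. The four small parameters can be powers of $1/2$ whose exponents are at most a polynomial in the length of the frame plus $O(\log B)$. This gives the claims on time and size.

*Proof of (a).* Given the solution, replace $h_i$ by $\tilde h_i=h_i+\eta\sum_ax_{i,a}q_{i,a}$ for $i\in V(H)$. Then $\|\tilde h_i-h_i\|<\tau$. Consider a unit $i\in V(H)$ and an example other than a clause point. Either $|h_i|\ge\tau$ there, or the example is $y\pm\tau'\nu_i$ with $y\in Y_i$, and then all $q_{i,a}$ vanish. In both cases the unit keeps its sign.

At a clause point on $ij$, all units other than $i$ and $j$ have the same signs as at $o_{ij}$. By (1) and integrality, unit $i$ has sign $-b_i$ exactly when $\ell(x_i)>0$, and similarly for $j$. So exactly one of them is flipped, or at least one in the conjunctive case. The output is $-F(o_{ij})$, as required.

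*Proof of (b).* Fix $i\in V$. One of the given functions separates at least $n$ of the $kn$ pairs $z\pm\tau\nu_i$. Its slope along $\nu_i$ is nonzero. Divide by this slope and call the result $g_i$. Then $|g_i|\le\tau$ at $n$ points of $Z_i$, and (M1) gives
$$\|g_i-h_i\|\le\mu/3.$$
For $i\ne j$ we get $|g_i(p_i)|<|g_j(p_i)|$ and $|g_i(p_j)|>|g_j(p_j)|$, so $g_i$ and $g_j$ are not proportional. Up to nonzero factors, the $g_i$ are therefore all of the given functions.

Only $g_i$ can vanish in $U_i$. For $i\in V(H)$ it must thus have a zero on each segment with ends $y\pm\tau'\nu_i$, so $|g_i|\le\tau'$ on $Y_i$. Take $g_i^*$ from (M2). The difference $g_i-g_i^*$ vanishes on $\Lambda_i$ and has slope 1 along $\nu_i$. Hence, for some $x_i\in\mathbb R^\rho$,
$$g_i=h_i+\eta\sum_ax_{i,a}q_{i,a}+g_i^*,\qquad\|g_i^*\|<\theta\eta/2.$$

Let $z$ be a clause point on $ij$. Only $g_i$ and $g_j$ can vanish in $U_{ij}$, so one of them, say $g_i$, has a zero on the segment from $o_{ij}$ to $z$. Since $b_ig_i(o_{ij})>0$, we have $b_ig_i(z)\le0$. Now (1) gives $\theta\eta(\ell(x_i)-\frac12)>-\theta\eta/2$, that is, $\ell(x_i)>0$. •

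A *constraint problem* has variables with domain $[D]$, where $D\ge2$, and a list of forbidden pairs $(X=a,\,Y=b)$. We allow $X=Y$. A *layout of load $\rho$* in $H$ assigns to each variable $X$ a connected vertex set $H_X$ of size at least two. Each vertex must lie in at most $\rho$ of these sets. For each forbidden pair, $H_X\cap H_Y$ must contain an edge.

**Lemma 4.2** *A constraint problem with a layout of load $\rho$ can be transformed in polynomial time into a clause system of dimension $\rho$ and bound $D^{O(1)}$. There are $O(D)$ clauses per variable and edge, and one per forbidden pair. The system has an exclusive integral solution if the problem is satisfiable, and no solution otherwise.*

**Proof** Reserve one coordinate for $X$ at each vertex of $H_X$, and put $\delta=1/(4D+2)$. For each edge inside $H_X$, let $y,y'$ be the coordinates at its ends. For both orders of $y$ and $y'$, include the clauses
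$$y>1-\delta;\qquad y<D+\delta;\qquad y<a+\delta\ \text{ or }\ y'>a+1-\delta\quad(a\in[D-1]).\tag{2}$$
A missing second alternative is written $0>0$, and denominators are cleared.

If $y=y'\in[D]$, exactly one alternative of each clause holds. Conversely, for each $a$ the clauses force $y$ and $y'$ to be both below $a+\delta$ or both above $a+1-\delta$. So they lie within $\delta$ of the same element of $[D]$. Since $H_X$ is connected, rounding gives $X$ a single value.

For a forbidden pair $(X=a,Y=b)$, choose an edge in $H_X\cap H_Y$. Let $y_1,y_2$ and $y_1',y_2'$ be the coordinates of $X,Y$ at its two ends. Include
$$y_1+Dy_2<a+Db-\tfrac12\quad\text{or}\quad y_1'+Dy_2'>a+Db+\tfrac12 .$$
The map $(a,b)\mapsto a+Db$ is injective on $[D]^2$. Hence every integral pair other than $(a,b)$ satisfies exactly one alternative. If the rounded values are $(a,b)$, neither holds, because $(D+1)\delta\le\frac12$. •

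The next lemma is proved in Appendix A. Put $C_1=2^{22}$.

**Lemma 4.3** *Fix a $(t,\kappa)$-routable graph $H$ and an integer $\rho\ge C_1\kappa\sqrt t$ with $|V(H)|\le2^{8\rho}$. For large $N$, an $N$-vertex graph $\Gamma$ of maximum degree 4 can be transformed in time $O((ND)^{O(1)})$ into a constraint problem that is satisfiable exactly when $\Gamma$ is 3-colourable. It has a bounded number of variables and a layout of load $\rho$ in $H$. Moreover, $\log D=O(\kappa N/(\rho t))$ with an absolute hidden constant.*

We call a frame *saturated for $\Phi$* if its output unit belongs to $\Phi$ and the following holds. In every sample that contains $T$ and is consistent with a network with output unit in $\Phi$, at most $|V|$ affine functions suffice to separate all oppositely labelled pairs. This separation condition is automatic when $V=[k]$.

**Theorem 4.4** *Assume ETH, and let $H,t,\kappa,\rho$ be as in Lemma 4.3. If some frame for $(H,\rho)$ in $\mathbb R^n$ is saturated for $\Phi$, then $\operatorname{ex}(\Phi,n)=\Omega(\rho t/\kappa)$, with an absolute hidden constant.*

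**Proof** Apply Lemma 4.3, Lemma 4.2 and Theorem 4.1 in turn to $\Gamma$. We obtain $O(D^2)$ clauses and a sample of length $O(D^3)$. By saturation, it is a positive instance of $\mathrm{Cons}(\Phi,n)$ exactly when $\Gamma$ is 3-colourable. An algorithm with exponent $\alpha\ge1$ therefore decides 3-colourability, for large $N$, in time
$$N^{O(1)}D^{O(\alpha)}=2^{O(\alpha\kappa N/(\rho t))}.$$
The constants in the exponents are absolute, so Theorem 2.1 gives the claim. •

## 5 Hardness of the consistency problem

It remains to construct saturated frames. In Theorems 3.1 and 3.2(b) the claimed bounds are at most $cn^2$, while the exponent is at least 1. By taking $c$ small, we may assume in both proofs that $n$ exceeds a suitable absolute constant.

**Proof of Theorem 3.2(b)** Let $d=\deg\phi\le w+1\le n/2$, $\rho=\lfloor n/4\rfloor$ and $H=G(\phi)$. For $u\in\mathbb R^d$ put
$$R_u(X)=X^d+\sum_{s=1}^du_sX^{s-1},\qquad h_i(u)=R_u(i)\quad(i\in[k]).\tag{3}$$
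Any $d$ of the gradients are independent, and a monic polynomial of degree $d$ has at most $d$ roots. So the network with output unit $\phi$ is generic on $\mathbb R^d$, and its polynomial is $\phi$. By Lemma 2.3 it has a corner for every vertex and every edge of $H$.

Extend the $h_i$ to $\mathbb R^n$ independently of $v$, and place the corners at $v=0$. With $V=[k]$ and $T=\emptyset$ we have a saturated frame.

Take $t$ and $\kappa=C_0\log(w+1)$ from Theorem 2.2. For large $n$,
$$C_1\kappa\sqrt t=O(\sqrt n\log n)\le\rho,\qquad k\le4^d\le2^n\le2^{8\rho}.$$
Theorem 4.4 gives the result. •

For Theorem 3.1, there may be no network in which every unit has a corner. Unused units could then help to fit the clause points. We prevent this by using as many units as possible among the networks whose polynomial has high degree. The following lemma, proved in Appendix B, lets a finite sample enforce high degree.

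**Lemma 5.1** *Let $\psi\in\mathcal B_d$ have degree $d$, where $2\le d\le n$, and let $\sigma>0$ be rational. For every $k$ there is a finite set $T$ of rational points $(u,0)$ with $0<|u_i|\le\sigma$ for all $i$, labelled by $\psi(\operatorname{sgn}u_1,\dots,\operatorname{sgn}u_d)$, with the following property. If a generic rational network $F'$ with $k$ units is consistent with $T$ and none of its affine functions vanishes at a point of $T$, then $\deg P_{F'}\ge d$.*

**Proof of Theorem 3.1** Let $d=\min\{\deg\phi,\lfloor n/2\rfloor\}\ge2$ and $\rho=\lfloor n/4\rfloor$. Let $\mathcal A$ be the set of generic rational networks $F$ on $\mathbb R^n$ with output unit in $\Phi$ and $\deg P_F\ge d$.

We first check that $\mathcal A$ is nonempty. Take a set $I$ of size $d$ inside a monomial of $\phi$. The coefficient of $\prod_{i\in I}b_i$ is a nonzero multilinear polynomial in the other inputs. Fix those inputs to signs at which it is nonzero, using constant units. Let the units in $I$ be distinct coordinate functions. The origin is an $I$-corner. Such a corner survives a small perturbation to a generic rational network, which lies in $\mathcal A$ by Lemma 2.3.

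Now choose $F\in\mathcal A$ so that the set $V$ of variables occurring in $P_F$ is as large as possible. By Lemma 2.3, $F$ has an $\{i\}$-corner for each $i\in V$, and an $I$-corner for some $I\subseteq V$ of size $d$. Rational affine changes of coordinates preserve $\mathcal A$. We may therefore assume that this corner is the origin and that $u=(h_i)_{i\in I}$. Let $\psi$ be its local function. Choose a rational $\sigma>0$ so that no other $h_l$ has a zero in $[-\sigma,\sigma]^n$.

Let $H$ be the complete graph on $I$, and let $I'\subseteq I$ have size one or two. Since $\psi$ has degree $d$, some choice of signs on $I\setminus I'$ leaves a function of degree $|I'|$. Put $u_i=0$ on $I'$, put $u_i=\pm\sigma$ with the chosen signs on $I\setminus I'$, and put $v=0$. This point is an $I'$-corner. These corners, the corners for $V\setminus I$, and the set $T$ of Lemma 5.1 form a frame.

To see that it is saturated, let a network $F'$ with output unit in $\Phi$ be consistent with a sample containing $T$. We may take $F'$ generic and rational, with no affine function vanishing at an example. By Lemma 5.1, $F'\in\mathcal A$. Hence $P_{F'}$ has at most $|V|$ variables. The signs of the corresponding units determine $F'$ on the sample, so these units separate all oppositely labelled pairs.

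The graph $H$ is $(d,2)$-routable. For large $n$ we have $\rho\ge2C_1\sqrt d$ and $d\le2^{8\rho}$. Theorem 4.4 gives $\operatorname{ex}(\Phi,n)=\Omega(nd)$, which is the first inequality. The second follows from $r\le4^{\deg\phi}$. •

**Proof of the lower bound in Theorem 3.3** For $k\le3$ use Theorem 3.1. Let $k\ge4$ and $\phi(b)=\operatorname{sgn}(\omega_0+\sum_i\omega_ib_i)$. All of $\omega_1,\dots,\omega_k$ are nonzero, and we number them so that $|\omega_k|$ is least.

*The frame.* Since input $k$ is relevant, there are vectors $b^+,b^-$ that differ only in coordinate $k$ and satisfy $\phi(b^\pm)=\pm1$. Write $b_i$ for their common coordinates. Their weighted sums differ by $2|\omega_k|$. Put
$$Q^\pm=\{i<k:\ \pm\omega_ib_i>0\}.$$
Flipping any nonempty subset of $Q^+$ at $b^+$ lowers the sum by at least $2|\omega_k|$, and so changes the output. Likewise, flipping any nonempty subset of $Q^-$ at $b^-$ changes the output.

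Take $d=5$, and let $R$ be the monic quartic with lower coefficients $u_1,\dots,u_4$. Put $h_i=b_iR(i)$ for $i<k$, and $h_k=u_5$. We obtain the following corners.

- $R=X^4$ and $u_5=0$ give a $\{k\}$-corner.
- For $i\in Q^\pm$, $R=(X-i)^4$ and $u_5=b_k^\pm$ give an $\{i\}$-corner.
- For distinct $i,j$ in the same set $Q^\pm$, $R=(X-i)^2(X-j)^2$ and $u_5=b_k^\pm$ give a conjunctive $\{i,j\}$-corner.

One of $Q^+,Q^-$ has at least $\lfloor k/2\rfloor$ elements. Inside it, let $H$ be a complete bipartite graph with $\lfloor k/4\rfloor$ vertices on each side. Put $\rho=2\lfloor(n-5)/4\rfloor$, $V=[k]$ and $T=\emptyset$. This is a saturated frame, and all its edge corners are conjunctive.

*The clauses.* Consider any constraint problem with $t=\frac\rho2\lfloor k/4\rfloor=\Omega(nk)$ variables. Give each variable two coordinates $(y,\bar y)$ at a left vertex and two coordinates $(y',\bar y')$ at a right vertex. With $\delta$ as in Lemma 4.2, include for both orders of the two sides the clauses (2) and
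$$\bar y<a^2+\delta\quad\text{or}\quad y'>a+1-\delta\qquad(a\in[D]).\tag{4}$$
For a forbidden pair $(X=a,Y=b)$, take the left coordinates of $X$ and the right coordinates of $Y$, and include
$$\bar y-2ay+a^2>\tfrac12\quad\text{or}\quad\bar y'-2by'+b^2>\tfrac12.\tag{5}$$

A satisfying assignment gives an integral solution, with $y=y'$ the value of the variable and $\bar y=\bar y'=y^2$. Conversely, in any solution, (2) places $y$ and $y'$ within $\delta$ of a common value $a$. Then (4) gives $\bar y<a^2+\delta$, and so
$$\bar y-2ay+a^2<(2a+1)\delta\le\tfrac12 .$$
The same holds on the right. By (5), the rounded assignment avoids all forbidden pairs.

Finally, split the $N$ vertices of a graph into $t$ groups of size at most $\lceil N/t\rceil$. Let each variable encode a 3-colouring of one group, so that $D=3^{\lceil N/t\rceil}$. Forbid the pairs that create a monochromatic edge. By Theorem 4.1, an algorithm with exponent $\alpha\ge1$ decides 3-colourability in time $2^{O(\alpha N/t)}$. Theorem 2.1 gives $\alpha=\Omega(nk)$. •

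**Proof of Theorem 3.4** Three-colourability of an $N$-vertex graph is a constraint problem with $N$ variables and $D=3$.

For (a), take $n=4N$ and $\rho=N$, and let $H$ be one edge of $G(\phi)$. Lay out all variables on this edge, and use the frame given by (3) with $V=[k]$. Appendix B shows that its corners can be computed in polynomial time. Lemma 4.2 and Theorem 4.1 give the reduction.

For (b), use the preceding proof with $n=9$ and $k=4N$, so that $t=N$. The vectors $b^\pm$ can be found by the usual dynamic program for subset sums, since the weights are polynomially bounded. The rest of the frame is explicit. •

A fully connected multilayer threshold network with $k$ units in its first hidden layer realizes a set $\Phi\subseteq\mathcal B_k$ that contains AND. Theorem 3.3 therefore gives a quantitative counterpart of [16, Corollary 5.3].

**Corollary 5.2** *Under ETH, every such architecture with $n\ge9$ and $k\ge2$ has training exponent $\Theta(nk)$, whatever the number and sizes of its later layers.*

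## 6 The maximization problem

**Proof of Theorem 3.2(a)** Let the examples be $(z^s,y_s)$, $s\in[m]$. Let $\mathcal D$ be the set of vectors $(\operatorname{sgn}h(z^s))_{s\in[m]}$ with $h$ affine. By Cover's bound [7], $|\mathcal D|=O(m^n)$. We list $\mathcal D$ by extending sign vectors one example at a time and testing each extension by linear programming. This takes time $O(m^n\|S\|^{O(1)})$ and supplies an affine function for each vector.

If the units behave as $f_1,\dots,f_k\in\mathcal D$, the number of correct examples minus the number of incorrect ones is
$$\sum_{s}y_s\,\phi(f_1(s),\dots,f_k(s))=\sum_I\Big(\hat\phi(I)\sum_sy_s\prod_{i\in I}f_i(s)\Big).$$
The term for $I$ depends only on the $f_i$ with $i\in I$.

Fix a rooted tree decomposition of $G(\phi)$ of width $w$. Each monomial is a clique and therefore lies in a bag. Assign its term to one such bag. We now apply nonserial dynamic programming [3]. For each bag and each choice of its $f_i$, compute the largest possible sum of the terms assigned to its subtree. This is the sum of its own terms and, for each child, the best entry that agrees on the shared variables. The latter maxima are tabulated once per child.

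Each table has at most $|\mathcal D|^{w+1}$ entries, and the number of bags and monomials depends only on $\phi$. The best entry at the root, traced back through the tables, gives an optimal network in the stated time. •

Trying all of $\Phi\times\mathcal D^k$ gives the upper bound in Theorem 3.3.

## A Appendix to Section 4

**Proof of Lemma 4.3** Put $a=\lfloor\sqrt t\rfloor$ and $L=\lfloor\rho/(C_1\kappa)\rfloor\ge a$. Choose $a^2$ terminals, call them *sites*, and index them by $[a]^2$. Additive $O(1)$ terms below may depend on $a$.

**Distributing the graph.** Orient the edges of $\Gamma$ arbitrarily, and divide its vertices evenly into $a$ rows. The *type* of a vertex consists of its row and the multiset of rows of its in-neighbours. There are $O(1)$ types. Divide the vertices of each type evenly into $a$ columns.

The *home* of a vertex is the site given by its row and column. The *checkpoint* of an edge is the site given by the row of its tail and the column of its head. Each site is the home of at most $N/a^2+O(1)$ vertices. At most $4\lceil N/a\rceil$ edges have their tail in a given row, and by the choice of types their heads are spread evenly over the columns up to $O(1)$. So each site is the checkpoint of at most $4N/a^2+O(1)$ edges.

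An *item* is a pair consisting of a vertex and an incident edge. Its *ends* are the home of the vertex and the checkpoint of the edge. The ends share a row or a column, and may coincide. For large $N$, each site is an end of at most $13N/a^2$ items.

Group the items by their sets of ends. A site is an end of at most $2a$ groups. Divide each group into *bundles* of size
$$\beta=\lceil13N/(a^2L)\rceil,$$
with at most one smaller bundle per group. Each site is then an end of at most $L+2a\le3L$ bundles.

**The constraint problem.** Each bundle is a variable. Its $D=3^\beta$ values encode the 3-colourings of its items, with repetitions for smaller bundles. For any two bundles with a common end, including a bundle and itself, forbid the pairs of values that

- give different colours to two items of the same vertex, or
- give the same colour to the two items of an edge.

All items of a vertex end at its home, and both items of an edge end at its checkpoint. So the problem is satisfiable exactly when $\Gamma$ is 3-colourable. It has at most $3La^2$ variables. Since $a^2\ge t/4$ and $L\ge\rho/(2C_1\kappa)$, we have $\log D=O(\kappa N/(\rho t))$ for large $N$.

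**Routes.** We use random intermediate destinations, as in [21]. Independently for each bundle, choose a uniformly random terminal $s'$. Join each end $s$ of the bundle to $s'$ by a path distributed as $\Pi_{ss'}$, where $\Pi_{ss}$ is the single vertex $s$. The union of these paths is the *route* of the bundle.

The expected number of routes through a vertex $v$ is at most
$$\frac{3L}t\sum_{s,s'}\Pr[v\in\Pi_{ss'}]\le\frac{3L}t(\kappa t+1)\le6\kappa L\le\frac{6\rho}{C_1}.$$
By the Chernoff bound, this number reaches $\rho/2$ with probability at most $(12e/C_1)^{\rho/2}<2^{-8\rho}$. Hence some choice of routes uses each vertex at most $\rho/2$ times.

**Common edges.** Bundles with a common end must share an edge. Let $A$ be a set of sites, and let $\mathcal N(A)$ be the set of vertices with a neighbour in $A$. Each of the $|A|(t-1)$ paths from $A$ to another terminal has its second vertex in $\mathcal N(A)$. Therefore
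$$|A|(t-1)\le\kappa t\,|\mathcal N(A)|,\qquad\text{so}\qquad|A|\le2\kappa|\mathcal N(A)|.$$
By Hall's theorem, we can give each site an adjacent *partner* so that no vertex is the partner of more than $\lceil2\kappa\rceil\le3\kappa$ sites.

Let $H_X$ consist of the route of the bundle $X$ and the partners of its ends. This set is connected and has at least two vertices. Two bundles with a common end share the edge from that site to its partner. The load is at most $\rho/2+9\kappa L\le\rho$.

Thus a layout exists. Since $H$ is fixed and the number of variables is bounded, exhaustive search finds one in constant time. •

## B Appendix to Section 5

**Proof of Lemma 5.1** Put $\lambda=d^2+1$ and $K=k(d+1)^2$. Let $T$ consist of the points
$$z_{\gamma,s}=(s_1\sigma\lambda^{-\gamma_1},\dots,s_d\sigma\lambda^{-\gamma_d},0,\dots,0),\qquad\gamma\in[K]^d,\ s\in\{\pm1\}^d.$$
At these points an affine function takes the values
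$$c_0+\sum_{i=1}^dc_i\sigma\lambda^{-\gamma_i}s_i .$$
Call $\gamma$ *bad* for this function if two of these $d+1$ terms are nonzero and the ratio of their absolute values lies in $[1/d,d]$.

Consider two nonzero terms. One has an index $i\ge1$. When the other coordinates of $\gamma$ are fixed, at most one value of $\gamma_i$ puts their ratio in this interval, because $\lambda>d^2$. So the fraction of $\gamma$ that are bad for some unit of $F'$ is at most $k\binom{d+1}2/K<1$.

Fix a $\gamma$ that is bad for no unit. In each unit, the largest term then exceeds the sum of the others in absolute value. Hence the sign of the unit at $z_{\gamma,s}$ depends on at most one coordinate of $s$.

If $\deg P_{F'}<d$, each monomial of $P_{F'}$ is therefore independent of some $s_i$ on these points. It follows that
$$\sum_{s}s_1\cdots s_d\,F'(z_{\gamma,s})=0.$$
But by consistency this sum equals $2^d\hat\psi([d])\ne0$. •

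**Corners for Theorem 3.4(a).** Let $I$ be a vertex or an edge of $G(\phi)$. From the list of coefficients, find a maximal monomial $J\supseteq I$. For $s\in\{\pm1\}^{J\setminus I}$, define $u$ in (3) by
$$R_u(X)=X^{d-|J|}\prod_{i\in I}(X-i)\prod_{j\in J\setminus I}\Big(X-j+\frac{s_j}2\Big).$$
This point has polynomial length, and exactly the units in $I$ vanish there. The signs of the units outside $J$ do not depend on $s$. The sign of a unit $j\in J\setminus I$ is $s_j$ times a known sign.

Substitute the signs outside $J$ into $\phi$. As in Lemma 2.3, the coefficient of $\prod_{i\in I}b_i$ is a nonzero, explicitly listed polynomial in the variables of $J\setminus I$. Fix these variables one at a time, each time keeping the polynomial nonzero. The resulting signs determine $s$, and hence an $I$-corner, in polynomial time. •
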